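# A boundary element domain decomposition algorithm for 3D frictionless contact of elastic blocks with a convergence rate independent of mesh size and materials

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Total BETI discretization of frictionless contact is considered for an assembly of $M$ homogeneous isotropic blocks (shape-regular tetrahedra or parallelepipeds of comparable size) with matching quasi-uniform meshes. A deterministic algorithm with a nonlinear coarse grid of rigid body motions and pressures is proved to reduce the energy error by a factor $\varepsilon$ in $O(\log(2/\varepsilon))$ multiplications by the boundary element stiffness matrix. The constant depends only on the shape regularity. It is independent of the decomposition and discretization parameters, of their ratio, of $M$, of the jumps of the shear moduli, and of the Poisson ratios in $[0,1/2)$. Up to logarithmic factors, the remaining work per multiplication is of order $N+M^4$, where $N$ is the number of variables. The materials enter only these logarithms. Floating blocks are admitted if a solution exists and a bound on its size is given; this bound also enters only the logarithms.

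**Keywords** Boundary elements, contact problems, domain decomposition, BETI, scalability, coefficient jumps, almost incompressible elasticity.

**AMS Subject Classifications:** 65N38, 65N55, 65K15, 74M15

## 1 Introduction

A solver for a contact problem has to find the contact zone together with the displacements. An assembly of several parts brings three further difficulties: stiff parts may lie next to soft ones, some materials may be almost incompressible, and some parts may be held by contact alone. In linear problems, such sources of ill conditioning are treated by a coarse grid. In contact problems, the restraints on the coarse motions depend on the unknown contact zone, so it is not clear in advance what the coarse problem should be.

Our starting point is the theorem of Bouchala, Dostál, and Sadowská [4, Theorem 8.1]. They used the Boundary Element Tearing and Interconnecting (BETI) method of Langer and Steinbach [17] in its "Total" variant [9, 19], with the natural coarse grid of Farhat, Mandel, and Roux [12]. For a fixed compressible body clamped on one face, they proved that a fixed relative residual is reached in $O(1)$ matrix–vector multiplications, provided the ratio $H/h$ of the subdomain size to the mesh size stays bounded. The theory was extended to multibody problems [24] and, for finite elements, to jumps of the coefficients [11]; see the monograph [10]. To our knowledge, these optimality results all keep $H/h$ bounded, concern a residual, and do not claim uniformity in the Poisson ratio.

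Other approaches include the domain decomposition method of Schöberl [25] and multigrid methods [3, 16, 29]. Park [23] recently showed that the mesh dependence of the global rates of several such multigrid methods is sharp. Papadopoulos and Brubeck [22] observed only mild growth of the iteration counts of their solver for almost incompressible 3D Signorini problems. Chen, Peng, and Wang [7] gave a randomized nearly linear algorithm for bound constrained problems with a graph Laplacian. However, comparing the elastic energy with a Laplacian costs a factor that depends on the materials and the supports, and is impossible when the parts are free to rotate.

In this paper we remove these dependences from the number of multiplications. We consider frictionless contact of $M$ shape-regular homogeneous blocks of comparable size, with matching quasi-uniform meshes, $p$ subdomains, and $N$ variables. We prove that a feasible displacement with relative energy error $\varepsilon$ is found in $C\log(2/\varepsilon)$ iterations, where $C$ depends only on the shape regularity. Each iteration needs one multiplication by the stiffness matrix and

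$$
O\Big(N+p\log\frac{2}{1-2\nu_{\max}}+Mh^{-2}\ell^3L+M^4\ell^2L^2\Big) \tag{1.1}
$$

further operations, the coarse problem included. Here $Mh^{-2}=O(N)$, $\ell$ is of order $\log(2/h)$, and

$$
L:=\log\frac{2M\ell\,\kappa\,\mu_{\max}}{(1-2\nu_{\max})\,\mu_{\min}}, \tag{1.2}
$$

where $\mu$ and $\nu$ denote the shear moduli and the Poisson ratios. For coercive problems, as defined in Section 2, $\kappa=M^4$. Otherwise $\kappa=\kappa_0/\varepsilon$, where $\kappa_0$ is a given bound on the size of a solution. The problem of [4] is the coercive case with $M=1$. We keep its discretization, but we use a different algorithm, which works with the displacements.

The main device is a nonlinear coarse grid with seven unknowns per block, namely six rigid body motions and one pressure. Coarse pressures are known from linear FETI [32], and the special role of the normal vector in almost incompressible boundary elements was studied by Steinbach [27]. The other tools are adapted from earlier work as well.

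- We separate the constrained unknowns from the rest as in [25], using multilevel norms and extensions [5, 6, 14, 20].
- On the faces we use a Haar norm of the kind studied by Oswald [21], together with the face and wire basket splitting of substructuring theory [30].
- We solve the face problems by elimination on a tree, as in [7, 15].
- Dong, Jiang, Lee, Padmanabhan, and Ye [8] discovered that a sum of convex functions of few variables can be minimized with logarithmically many evaluations per summand. Our coarse problem is a saddle point problem, so we prove the variant we need directly, using Vaidya's method [31] and Fitzpatrick's inequalities for monotone operators [13].

Sections 2 and 3 describe the problem and its discretization. Sections 4 and 5 give spectral bounds that are uniform in the materials. Section 6 introduces the coarse grid and Section 7 the algorithms. The main theorem is proved in Section 8.

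## 2 Model Contact Problem

Let $\Omega^1,\dots,\Omega^M\subset\mathbb R^3$ be disjoint open tetrahedra or parallelepipeds, called *blocks*. The closures of two blocks are disjoint or meet in a common vertex, edge, or face. Every block has diameter at most $1$ and contains a ball of radius $\varrho>0$. A body may consist of several blocks glued together.

The block $\Omega^b$ has Lamé constants $\mu_b>0$, $\lambda_b\ge0$ and Poisson ratio $\nu_b\in[0,1/2)$, so that $1-2\nu_b=\mu_b/(\lambda_b+\mu_b)$. No relation between the materials of different blocks is assumed. With $e(U)$ denoting the strain tensor, the elastic form of a homogeneous region $\omega$ is

$$
\mathcal A_\omega(U,U'):=\int_\omega \big(2\mu\, e(U):e(U')+\lambda\operatorname{div}U\operatorname{div}U'\big)\,dx .
$$

For every face $F$ of the assembly we fix an orthonormal frame $t_1,t_2,t_3$ with $t_3$ normal to $F$. We denote by $[u]_F$ the difference of the two traces of the displacement on $F$, or its only trace if $F$ belongs to one block. The equilibrium minimizes the potential energy subject to

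$$
[u]_F(y)\cdot t_i\in I_{F,y,i}\qquad\text{for } y\in\overline F,\ i=1,2,3, \tag{2.1}
$$

where the $I_{F,y,i}$ are given closed intervals containing $0$. The interval $\{0\}$ describes gluing or fixation, and $\mathbb R$ a free component. A half-line for $i=3$ describes non-penetration, with an arbitrary nonnegative gap, into another block or a rigid obstacle.

We call the problem *coercive* if every block is connected through a chain of completely glued faces to a block with a completely fixed face.

## 3 Domain Decomposition and Discrete Problem

Each block is decomposed face to face into subdomains. These are tetrahedra or parallelepipeds of diameter at most $H\le1$ that contain a ball of radius $\varrho H$. A block may be a single subdomain.

The boundary element meshes are the traces of one conforming tetrahedral mesh that resolves the subdomains. Its elements have diameter at most $h\le H$ and contain a ball of radius $\varrho h$. This volume mesh is used only in the proofs. We assume that every face of a subdomain has an interior node, which corresponds to the condition $2h\le H$ of [4].

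We use continuous piecewise linear displacements and piecewise constant tractions. The stiffness matrix of a subdomain $\omega$ is that of [4, 17],

$$
\mathsf S_\omega:=\mathsf D_h+(\tfrac12\mathsf M_h+\mathsf K_h)^\top\mathsf V_h^{-1}(\tfrac12\mathsf M_h+\mathsf K_h). \tag{3.1}
$$

Here $\mathsf V_h,\mathsf K_h,\mathsf D_h$ are the Galerkin matrices of the single layer, double layer, and hypersingular operators $V,K,D$ on $\partial\omega$, and $\mathsf M_h$ is the mass matrix. With $\mathsf S:=\operatorname{diag}(\mathsf S_\omega)$ and an arbitrary load vector $f\in\mathbb R^N$, the discrete problem reads

$$
\text{minimize}\quad J(u):=\tfrac12u^\top\mathsf Su-f^\top u\quad\text{subject to}\quad u\in\mathcal K. \tag{3.2}
$$

The set $\mathcal K$ is defined by gluing the subdomains within each block and imposing (2.1) at the nodes. Note that $0\in\mathcal K$.

We write $A\lesssim B$ or $A=O(B)$ if $A\le CB$ with $C$ depending only on $\varrho$, and $A\simeq B$ if also $B\lesssim A$. Thus $p\simeq MH^{-3}$ and $N\simeq MH^{-1}h^{-2}$. Such constants may be used as parameters of the algorithms. We count exact arithmetic operations, square roots, and comparisons. The data of (3.2) and the index tables of the meshes, including the auxiliary meshes of Section 5, are regarded as given.

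After scaling, the blocks, the subdomains, and the shells between a subdomain and its twofold dilation about the centroid are uniformly Lipschitz domains. The trace and extension theorems therefore hold on them with constants depending only on $\varrho$. So do the following two facts [1]:

- (Korn) For $U\in[H^1(\omega)]^3$ there is a rigid body motion $r$ with $\|\nabla(U-r)\|_{L^2}\lesssim\|e(U)\|_{L^2}$.
- (Bogovskii) Every $q\in L^2(\omega)$ with zero mean equals $\operatorname{div}U$ for some $U\in[H^1_0(\omega)]^3$ with $\|\nabla U\|_{L^2}\lesssim\|q\|_{L^2}$.

## 4 Bounds on Local Stiffness Matrices

For a subdomain or block $\omega$ with exterior normal $n$, and a field $u$ on $\partial\omega$, let

$$
|u|_\omega:=\min\{\|e(U)\|_{L^2(\omega)}:\ U|_{\partial\omega}=u\},\qquad
\varphi_\omega(u):=|\omega|^{-1/2}\int_{\partial\omega}u\cdot n\,ds .
$$

**Lemma 4.1** *For every subdomain $\omega$ and all $\mu>0$, $\lambda\ge0$,*

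$$
u^\top\mathsf S_\omega u\simeq\mu|u|_\omega^2+\lambda\,\varphi_\omega(u)^2 .
$$

*Proof:* Let $U$ attain $|u|_\omega$ and put $s:=u^\top\mathsf S_\omega u$. By (3.1),

$$
s=\langle Du,u\rangle+\max_{t\ne0}\frac{\langle(\frac12I+K)u,t\rangle^2}{\langle Vt,t\rangle}, \tag{4.1}
$$

where $t$ runs over the piecewise constant tractions. If $t$ runs over all of $[H^{-1/2}(\partial\omega)]^3$, the right-hand side is the Steklov–Poincaré form, that is, the minimum of $\mathcal A_\omega(U',U')$ over the extensions $U'$ of $u$ [18, 28]. Subtracting a Bogovskii field from $U$ gives an extension $U'$ with constant divergence and $\|e(U')\|_{L^2}\lesssim|u|_\omega$. Since $\|\operatorname{div}U'\|_{L^2}=|\varphi_\omega(u)|$, the upper bound follows.

For the lower bound, let $w$ be the double layer potential of $u$. Its jump across $\partial\omega$ is $u$, and $\langle Du,u\rangle$ is the sum of its interior and exterior elastic forms [18]. Hence

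$$
\langle Du,u\rangle\ge2\mu\|e(w)\|^2_{L^2(\mathbb R^3\setminus\partial\omega)} .
$$

Apply Korn's inequality on the shell around $\omega$, extend $w-r$ from the shell into $\omega$, and add $r$. This gives a field $\tilde w$ in $\omega$ whose trace is the exterior trace of $w$ and whose strain is bounded by that of $w$ in the shell. Up to sign, $\tilde w-w$ extends $u$. Thus $\mu|u|^2_\omega\lesssim s$.

If $\lambda\le\mu$, we are done, because $\varphi_\omega(u)^2\le3|u|_\omega^2$. Otherwise take $t=n$ in (4.1), which is admissible since $\omega$ is a polyhedron. Let $\chi_\omega$ be the indicator function of $\omega$. The single layer potential of $n$ solves the Lamé system with the force $-\nabla\chi_\omega$. It therefore equals $w_n=\nabla\vartheta$, where $\vartheta$ is the Newton potential with $\Delta\vartheta=\chi_\omega/(\lambda+2\mu)$. Consequently,

$$
\langle Vn,n\rangle=\int_\omega\operatorname{div}w_n=\frac{|\omega|}{\lambda+2\mu},\qquad
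\|e(w_n)\|_{L^2(\mathbb R^3)}=\|\Delta\vartheta\|_{L^2(\mathbb R^3)}=\frac{|\omega|^{1/2}}{\lambda+2\mu}.
$$

The interior traction of $w_n$ is $(\frac12I+K')n$, so Green's formula gives

$$
\langle(\tfrac12I+K)u,n\rangle=\mathcal A_\omega(w_n,U)=\frac{\lambda|\omega|^{1/2}}{\lambda+2\mu}\varphi_\omega(u)+2\mu\int_\omega e(w_n):e(U).
$$

Together with (4.1), this yields $\lambda|\varphi_\omega(u)|\le(\lambda+2\mu)^{1/2}s^{1/2}+2\mu|u|_\omega$. As $\lambda>\mu$, we obtain $\lambda\varphi_\omega(u)^2\le6s+8\mu|u|_\omega^2\lesssim s$. □

## 5 Reduction to Block Boundaries

We first consider one block $\Omega$ and omit its index. Let $\ell$ be the least positive integer with $2^{-\ell}\le C_0h$, where $C_0=C_0(\varrho)$ is sufficiently large. Then $2^{-\ell}\simeq h$.

Split $\Omega$ into at most six tetrahedra and refine uniformly. This gives nested auxiliary spaces $V_0\subset\dots\subset V_{\ell-1}$ of piecewise linear fields, with hat functions $\psi_{j,x}$ attached to the vertices $x$ of level $j$. By level $\ell$ we mean the actual mesh, with hat functions $\psi_{\ell,x}$, space $V_h$, and nodal interpolation $I_h$. The multilevel norm equivalence [20] states that for $U\in V_k$, $k<\ell$,

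$$
\|U\|^2_{H^1(\Omega)}\simeq\min\Big\{\sum_{j\le k}2^{-j}\sum_x|c_{j,x}|^2:\ U=\sum_{j\le k}\sum_xc_{j,x}\psi_{j,x}\Big\}. \tag{5.1}
$$

For $U$ vanishing on $\partial\Omega$, it holds with interior vertices only. Both versions carry over to $U\in V_h$ in the form

$$
\|U\|^2_{H^1(\Omega)}\simeq\min\Big\{\sum_{j\le \ell}2^{-j}\sum_x|c_{j,x}|^2:\ U=I_h\sum_{j\le \ell}\sum_xc_{j,x}\psi_{j,x}\Big\}, \tag{5.2}
$$

by the auxiliary space argument [33]. Indeed, $I_h$ is $H^1$-stable on $V_{\ell-1}$, which with the inverse inequality gives "$\lesssim$". If $U'\in V_{\ell-1}$ is the Scott–Zhang interpolant [26] of $U$, then $\|U-I_hU'\|_{L^2}\lesssim h\|U\|_{H^1}$, which gives "$\gtrsim$".

We now define two computable norms for piecewise linear fields $v$ on $\partial\Omega$. Divide each face $F$ repeatedly into four congruent *cells* similar to it. Assign each interior node of $F$ to one cell of level $\ell-1$ containing it, and thereby to the ancestors of that cell. The nodes assigned to a cell of level $j<\ell$ form a *cluster* of level $j$. The clusters of level $\ell$ are single nodes. Two blocks sharing $F$ use the same clusters. By the choice of $C_0$, a cluster of level $j$ has $\simeq4^{-j}h^{-2}$ nodes and $O(1)$ children.

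Let $A_j$ replace the nodal values by their means over the clusters of level $j$, let $A_{-1}:=0$, and let $\|v\|_h^2:=h^2\sum_y|v(y)|^2$. Denote by $\mathcal W$ the set of nodes on the closed edges of $\Omega$. The first norm is given by

$$
T(v):=\sum_{F\subset\partial\Omega}T_F(v)+\frac h\ell\sum_{y\in\mathcal W}|v(y)|^2,\qquad
T_F(v):=\sum_{j=0}^{\ell}2^j\|(A_j-A_{j-1})v\|_h^2,
$$

where $T_F$ involves only the interior nodes of $F$.

For $j<\ell$, let $\bar v_j\in V_j|_{\partial\Omega}$ take at each boundary vertex $x$ the mean of $v$ over one fixed cluster of level $j$ whose closed cell contains $x$. Put $d_0:=\bar v_0$, $d_j:=\bar v_j-\bar v_{j-1}$ for $0<j<\ell$, and $d_\ell:=v-I_h\bar v_{\ell-1}$. The second norm and an extension of $v$ are given by

$$
m(v):=\sum_{j=0}^\ell2^{-j}\sum_{x\in\partial\Omega}|d_j(x)|^2,\qquad
E_0v:=I_h\sum_{j=0}^\ell\sum_{x\in\partial\Omega}d_j(x)\psi_{j,x},
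$$

where $x$ runs over the vertices of level $j$. Let $\|\cdot\|_{1/2}$ be the Slobodeckij norm of $[H^{1/2}(\partial\Omega)]^3$.

**Lemma 5.1** *We have*

$$
\|E_0v\|^2_{H^1(\Omega)}\simeq m(v)\simeq\|v\|^2_{1/2}\qquad\text{and}\qquad T(v)\lesssim\|v\|_{1/2}^2\lesssim\ell^2\,T(v).
$$

*Proof:* The trace theorem and (5.2) give $\|v\|_{1/2}^2\lesssim\|E_0v\|^2_{H^1}\lesssim m(v)$.

Let $j\ge1$. Each $d_j(x)$, and each value of $(A_j-A_{j-1})v$, is the difference between a cluster mean of level $j$ (a nodal value if $j=\ell$) and a convex combination of nearby cluster means of level $j-1$. Choose a surface patch $\Sigma$ of diameter $O(2^{-j})$ and area $\simeq4^{-j}$ that contains all triangles touching the nodes involved. Let $v_\Sigma$ be the integral mean of $v$ over $\Sigma$. By the equivalence of the nodal and $L^2$ norms, the square of that difference is

$$
\lesssim4^j\|v-v_\Sigma\|^2_{L^2(\Sigma)}\lesssim16^j\iint_{\Sigma\times\Sigma}|v(y)-v(y')|^2 .
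$$

The patches of one level have bounded overlap, so

$$
2^{-j}\sum_x|d_j(x)|^2+2^j\sum_F\|(A_j-A_{j-1})v\|_h^2\lesssim8^j\iint_{|y-y'|\le C2^{-j}}|v(y)-v(y')|^2 .
$$

Summation over $j$ produces a kernel bounded by $C|y-y'|^{-3}$. The terms with $j=0$ are $\lesssim\|v\|^2_{L^2}$. Thus $m(v)+\sum_FT_F(v)\lesssim\|v\|^2_{1/2}$.

At the nodes, $v=\sum_jd_j$. The support of $\psi_{j,x}$ contains $O(2^{-j}/h)$ nodes of $\mathcal W$. The Cauchy–Schwarz inequality therefore gives $h\sum_{\mathcal W}|v(y)|^2\lesssim\ell\,m(v)$, and so $T(v)\lesssim\|v\|_{1/2}^2$.

For the last inequality, write $v=w+\sum_{j=0}^\ell w_j$ as a sum of piecewise linear fields. Here $w$ vanishes at the nodes outside $\mathcal W$, while $w_j$ vanishes on $\mathcal W$ and has the nodal values $(A_j-A_{j-1})v$ inside the faces. The inverse inequality gives $\|w\|_{1/2}^2\lesssim h\sum_{\mathcal W}|v(y)|^2\le\ell\,T(v)$. By the Cauchy–Schwarz inequality, it remains to prove

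$$
\|w_j\|^2_{1/2}\lesssim\ell\,2^j\|w_j\|_h^2 . \tag{5.3}
$$

For $j=\ell$ this is again the inverse inequality. For $j<\ell$, the field $w_j$ is constant on each cell of level $j$, except in strips of width $O(h)$ along the cell boundaries. There its gradient is bounded by $C/h$ times the nearby cluster values. The sum of the squared cluster values is $\simeq4^j\|w_j\|_h^2$. Hence

$$
s^{-3}\iint_{|y-y'|\le s}|w_j(y)-w_j(y')|^2\lesssim2^j\|w_j\|_h^2\cdot
\begin{cases}s/h,&s\le h,\\ 1,&h\le s\le2^{-j},\\ 2^{-j}/s,&s\ge2^{-j}.\end{cases}
$$

Summing over dyadic $s\le1$ gives (5.3). □

Let $X$ be the space of continuous piecewise linear fields on the union of the subdomain boundaries in $\overline\Omega$, called the *skeleton*. Let $X_0$ be the subspace vanishing on $\partial\Omega$, and let $\|u\|_X$ be the least $H^1(\Omega)$ norm of an extension of $u$. The Scott–Zhang operator can be chosen to preserve the values on the skeleton, so admitting only extensions from $V_h$ gives an equivalent norm.

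Let $Gc$ be the restriction to the skeleton of $I_h\sum_{j\le\ell}\sum_x2^{j/2}c_{j,x}\psi_{j,x}$, with interior vertices only. By (5.2),

$$
\|u\|_X\simeq\min\{|c|:\ Gc=u\}\qquad\text{for }u\in X_0. \tag{5.4}
$$

From now on we also restrict $E_0v$ to the skeleton. Only $O(4^j/H)$ tetrahedra of level $j$ meet the skeleton, and the coefficients not attached to them can be dropped. Successive prolongation on these tetrahedra applies $G$, $E_0$, and their transposes in $O(N/M)$ operations.

Let $\operatorname{Div}u$ be the function equal to $|\omega|^{-1}\int_{\partial\omega}u\cdot n$ on each subdomain $\omega$. We represent such piecewise constant functions in an $L^2$-orthonormal basis and denote their $L^2$ norm by $\|\cdot\|$. Clearly $\|\operatorname{Div}u\|\lesssim\|u\|_X$.

**Lemma 5.2** *There is a linear map $Z$ from the piecewise constants to $X_0$ that annihilates the constants and satisfies, for $q$ with zero mean,*

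$$
\|Zq\|_X\lesssim\|q\|,\qquad\|q-\operatorname{Div}Zq\|^2\le(1-2\nu)\|q\|^2 .
$$

*Both $Z$ and $Z^\top$ can be applied in $O\big(N/M+H^{-3}\log\frac2{1-2\nu}\big)$ operations.*

*Proof:* Let $\gamma$ be a subdomain face inside $\Omega$, with normal $n_\gamma$. Interpolate $\operatorname{dist}(\cdot,\partial\gamma)\,n_\gamma$ on $\gamma$ and extend it by zero to the skeleton. Since $\gamma$ has an interior node, the flux of this field through $\gamma$ is $\simeq H^3$. Scale it to unit flux and call the result $\theta_\gamma$. It extends into the two adjacent subdomains with Lipschitz constant $O(H^{-3})$, so

$$
\Big\|\sum_\gamma c_\gamma\theta_\gamma\Big\|_X^2\lesssim H^{-3}\sum_\gamma c_\gamma^2 .
$$

Choose $k<\ell$ with $2^{-k}\simeq H$. Let $G_1$ consist of the columns of $G$ of levels $j\le k$ and of the columns $H^{3/2}\theta_\gamma$. Then $\|G_1c\|_X\lesssim|c|$.

Given $q$ with zero mean, take its Bogovskii field $U$ on $\Omega$, and let $U_k\in V_k$ be the Scott–Zhang interpolant of $U$ vanishing on $\partial\Omega$. The difference $U'=U-I_hU_k$ satisfies $H^{-1}\|U'\|_{L^2}+\|\nabla U'\|_{L^2}\lesssim\|q\|$. By the scaled trace inequality, its fluxes $c_\gamma:=\int_\gamma U'\cdot n_\gamma$ satisfy $\sum c_\gamma^2\lesssim H^3\|q\|^2$. The field $u=I_hU_k+\sum c_\gamma\theta_\gamma$ has $\operatorname{Div}u=q$. By (5.1), $u=G_1c$ with $|c|\lesssim\|q\|$.

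Thus, for $B:=\operatorname{Div}G_1$, the eigenvalues of $BB^\top$ on the functions with zero mean are $\simeq1$. Let $q'$ be the result of a fixed number $O(\log\frac2{1-2\nu})$ of Richardson steps for $BB^\top q'=q$, started from zero. Then $Zq:=G_1B^\top q'$ has both properties. A multiplication by $B$ or $B^\top$ costs $O(H^{-3})$ operations, once the sparse matrix of the fluxes of the $I_h\psi_{k,x}$ has been assembled in $O(N/M)$ operations. □

Let $R$ map $\mathbb R^6$ isometrically onto the rigid body motions with the $L^2(\partial\Omega)$ norm. Let $\Pi v\in\mathbb R^6$ be the coefficients of the $L^2(\partial\Omega)$ projection of $v$ onto them. Define an extension $E$ and a map $Y$ into $X_0$ by

$$
\begin{aligned}
Ev&:=R\Pi v+(I-Z\operatorname{Div})E_0(v-R\Pi v),\\
Y(c,q)&:=\mu^{-1/2}(I-Z\operatorname{Div})Gc+(\lambda+\mu)^{-1/2}Zq .
\end{aligned}
$$

We now return to the assembly and use the same letters for the product spaces and the block diagonal maps, regarding $X$ as a subspace of $\mathbb R^N$. Every $u\in X$ splits uniquely as $u=Ev+u_0$, where $v=(v_b)$ is its trace on the block boundaries and $u_0\in X_0$. The condition $u\in\mathcal K$ concerns only $v$, and we write it as $v\in\mathcal K_\partial$. For $0<\tau\le\mu_{\min}$, define the quadratic forms

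$$
\begin{aligned}
a(u)&:=u^\top\mathsf Su+\tau|\Pi v|^2,\\
a_0(u_0)&:=\min\{|\xi|^2:\ Y\xi=u_0\},\\
a_1(v)&:=\sum_b\big(\mu_b\,m(v_b-R\Pi v_b)+\tau|\Pi v_b|^2+\lambda_b\varphi_{\Omega^b}(v_b)^2\big),\\
a_2(v)&:=\sum_b\Big(\min_{r\in\mathbb R^6}\big\{\mu_bT(v_b-Rr)+\tau|r|^2\big\}+\lambda_b\varphi_{\Omega^b}(v_b)^2\Big).
\end{aligned}
$$

**Theorem 5.3** *These forms are positive definite, and*

$$
a(u)\simeq a_1(v)+a_0(u_0),\qquad a_2(v)\lesssim a_1(v)\lesssim\ell^2a_2(v).
$$

*Proof:* It suffices to consider one block. Put $s(u):=u^\top\mathsf Su$. Lemma 4.1 gives

$$
s(u)\simeq\mu\min_U\|e(U)\|^2_{L^2(\Omega)}+\lambda\|\operatorname{Div}u\|^2,
$$

where $U$ runs over the extensions of $u$. By Korn's inequality and the trace theorem,

$$
\mu\|v-R\Pi v\|_{1/2}^2+\lambda\varphi_\Omega(v)^2\lesssim s(u)\lesssim\mu\|u\|_X^2+\lambda\|\operatorname{Div}u\|^2, \tag{5.5}
$$

and the second inequality is an equivalence on $X_0$.

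For any $u\in X$ with trace $v$, the constant part of $\operatorname{Div}u$ has norm $|\varphi_\Omega(v)|$. Since $\lambda(1-2\nu)\le\mu$, Lemma 5.2 and (5.5) imply

$$
s\big((I-Z\operatorname{Div})u\big)\lesssim\mu\|u\|_X^2+\lambda\varphi_\Omega(v)^2. \tag{5.6}
$$

Also $s(Zq)\lesssim(\lambda+\mu)\|q\|^2$. With (5.4), these bounds give $s(Y\xi)\lesssim|\xi|^2$. Conversely, for $u_0\in X_0$ take the minimal $c$ with $Gc=u_0$. Then

$$
\xi=\big(\mu^{1/2}c,\ (\lambda+\mu)^{1/2}\operatorname{Div}u_0\big)
$$

satisfies $Y\xi=u_0$ and $|\xi|^2\lesssim s(u_0)$. Hence $a_0\simeq s$ on $X_0$.

Rigid body motions have zero energy and zero flux. Thus (5.6), Lemma 5.1, and (5.5) give $a(Ev)\lesssim a_1(v)\lesssim a(u)$. Since $a(u_0)=s(u_0)$, the first equivalence follows from the triangle inequality.

The choice $r=\Pi v$ and Lemma 5.1 give $a_2\lesssim a_1$. For arbitrary $r$ and $w=v-Rr$, we have $v-R\Pi v=w-R\Pi w$ and $\Pi v=r+\Pi w$. As $\tau\le\mu$,

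$$
\mu\,m(v-R\Pi v)+\tau|\Pi v|^2\lesssim\mu\|w\|_{1/2}^2+\tau|r|^2\lesssim\ell^2\big(\mu T(w)+\tau|r|^2\big).
$$

This proves $a_1\lesssim\ell^2a_2$. The forms $a_0$ and $a_1$ are clearly positive definite, and hence so are the others. □

## 6 Nonlinear Coarse Grid

Let $\alpha$ be a positive definite quadratic form, $\mathcal C$ a closed convex set containing $0$, and $g$ a vector. We call $w\in\mathcal C$ an *$\alpha$-step for $(g,\mathcal C)$* if

$$
g^\top w+\tfrac12\alpha(w)\le\tfrac12\min_{w'\in\mathcal C}\big(g^\top w'+\tfrac12\alpha(w')\big).
$$

Thus a step achieves at least half of the best possible decrease. In this section we reduce the computation of an $a_2$-step for $\mathcal C=\mathcal K_\partial-v$, $v\in\mathcal K_\partial$, to an equation in $\mathbb R^{7M}$.

Call the open faces, open edges, and vertices of the assembly its *pieces*. There are $O(M)$ pieces, and each belongs to $O(1)$ blocks. Let $w_P$ collect the values at the nodes of the piece $P$ from all these blocks. The constraints act node by node, and $T$ does not couple different pieces. Hence

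$$
\mathcal C=\prod_P\mathcal C_P,\qquad \sum_b\mu_bT(w_b)=w^\top Ww=:|w|_W^2,\qquad W=\operatorname{diag}(W_P).
$$

**Lemma 6.1** *For any vector $g_P$, the minimizer of $g_P^\top w_P+\frac12w_P^\top W_Pw_P$ over $\mathcal C_P$ can be computed exactly in $O(h^{-2}\ell)$ operations.*

*Proof:* For an edge or a vertex, $W_P$ is diagonal. We obtain one problem of bounded size per node and solve it by enumerating the active sets.

For a face $F$ shared by the blocks $b,b'$, use the variables $w^-=w_b-w_{b'}$ and $w^+=(\mu_bw_b+\mu_{b'}w_{b'})/(\mu_b+\mu_{b'})$. Then

$$
\mu_bT_F(w_b)+\mu_{b'}T_F(w_{b'})=(\mu_b+\mu_{b'})T_F(w^+)+\frac{\mu_b\mu_{b'}}{\mu_b+\mu_{b'}}T_F(w^-),
$$

and only $w^-$ is constrained. In the frame $t_1,t_2,t_3$, every face problem therefore splits into at most six scalar problems

$$
\text{minimize}\quad\tfrac12T_F(x)-h^2\sum_yc_yx_y\quad\text{subject to}\quad x_y\in I_y,
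$$

with closed intervals $I_y$. The $A_j$ are nested orthogonal projectors, so $T_F(x)=2^\ell\|x\|_h^2-\sum_{j<\ell}2^j\|A_jx\|_h^2$. The optimality conditions read

$$
x_y=\operatorname{proj}_{I_y}\Big(2^{-\ell}\Big(c_y+\sum_{j<\ell}2^j(A_jx)_y\Big)\Big). \tag{6.1}
$$

For a single node put $\xi_{\{y\}}(t):=\operatorname{proj}_{I_y}(2^{-\ell}(c_y+t))$. For a cluster $Q$ of level $j<\ell$ with children $Q'$, put

$$
\bar\xi_Q:=\sum_{Q'}\frac{|Q'|}{|Q|}\xi_{Q'},\qquad s_Q:=(\mathrm{id}-2^j\bar\xi_Q)^{-1},\qquad\xi_Q:=\bar\xi_Q\circ s_Q .
$$

By induction, $\xi_Q$ is continuous and piecewise linear, with at most $2|Q|$ breakpoints and slopes in $[0,2^{-j}]$. Indeed, the hypothesis for the children implies that $\mathrm{id}-2^j\bar\xi_Q$ has slopes in $[\frac12,1]$. It is therefore invertible, and composition with $s_Q$ moves the breakpoints and at most doubles the slopes. Merging the sorted lists of breakpoints of the $O(1)$ children costs $O(|Q|)$ operations. All these functions are thus built in $O(h^{-2}\ell)$ operations.

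Now put $t_Q:=0$ at the root, $t_{Q'}:=s_Q(t_Q)$ for the children $Q'$ of $Q$, and $x_y:=\xi_{\{y\}}(t_{\{y\}})$. By induction from the leaves, the mean of $x$ over $Q$ is $\xi_Q(t_Q)$. Moreover, $t_{Q'}=t_Q+2^j\xi_Q(t_Q)$. Hence $t_{\{y\}}=\sum_{j<\ell}2^j(A_jx)_y$, and (6.1) holds. □

Put $\hat R:=\tau^{-1/2}R$, with values on the block boundaries, and $\Phi w:=(\lambda_b^{1/2}\varphi_{\Omega^b}(w_b))_{b=1}^M$. The coarse unknown $z=(r,\pi)\in\mathbb R^{6M}\times\mathbb R^M$ consists of scaled rigid body motions and pressures. Define

$$
w(z):=\operatorname*{argmin}_{w\in\mathcal C}\Big(g^\top w+\tfrac12|w-\hat Rr|_W^2+\pi^\top\Phi w\Big), \tag{6.2}
$$

$$
\mathcal F(z):=\big(r+\hat R^\top W(\hat Rr-w(z)),\ \pi-\Phi w(z)\big).
$$

Problem (6.2) splits over the pieces, and $w_P(z)$ depends only on the $O(1)$ coordinates $z_P$ of the blocks containing $P$. Let $\iota_P$ denote extension by zero from these coordinates. Then

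$$
\mathcal F(z)=z+\sum_P\iota_P\mathcal F_P(z_P),\qquad
\mathcal F_P:=\big(\hat R_P^\top W_P(\hat R_Pr-w_P),\ -\Phi_Pw_P\big), \tag{6.3}
$$

where $\hat R_P$ and $\Phi_P$ are the corresponding submatrices. By Lemma 6.1, one evaluation of one $\mathcal F_P$ costs $O(h^{-2}\ell)$ operations.

**Lemma 6.2** *Each $\mathcal F_P$ is monotone and has a Lipschitz constant*

$$
\beta\lesssim\frac{\mu_{\max}}{\tau}+\frac{\ell^2}{1-2\nu_{\max}}.
$$

*The map $\mathcal F$ has a unique zero $z^*$. If $|\mathcal F(z)|\le\frac12|z^*|$, then $w(z)$ is an $a_2$-step for $(g,\mathcal C)$.*

*Proof:* Let $\gamma:=\max\{\|W^{1/2}\hat R\|,\|\Phi W^{-1/2}\|\}$. By Lemma 5.1,

$$
\gamma^2\lesssim\mu_{\max}/\tau+\ell^2\max_b\lambda_b/\mu_b .
$$

Fix a piece, omit its index on the matrices and on $w$, and let $\delta$ denote the difference between two evaluations. Adding the two variational inequalities for (6.2) gives

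$$
\big(W(\delta w-\hat R\delta r)+\Phi^\top\delta\pi\big)^\top\delta w\le0 .
$$

It follows that $\delta\mathcal F_P^\top\delta z_P\ge|\hat R\delta r-\delta w|_W^2\ge0$ and $|\delta w|_W\le\sqrt2\,\gamma|\delta z_P|$. Hence $|\delta\mathcal F_P|\le4\gamma^2|\delta z_P|$. Thus $\mathcal F$ is continuous and strongly monotone, so it has exactly one zero.

Next, let

$$
\Psi(r,w):=g^\top w+\tfrac12|w-\hat Rr|_W^2+\tfrac12|r|^2+\tfrac12|\Phi w|^2,
$$

so that $\min_r\Psi(r,w)=g^\top w+\frac12a_2(w)$. Write $w=w(z)$ and $\mathcal F(z)=(\mathcal F_r,\mathcal F_\pi)$. For any $r'$ and $w'\in\mathcal C$, expansion of $\Psi$ and the variational inequality for (6.2) give

$$
\Psi(r',w')\ge\Psi(r,w)+\mathcal F_r^\top(r'-r)-\mathcal F_\pi^\top\Phi(w'-w)+\tfrac12|r'-r|^2+\tfrac12|\Phi(w'-w)|^2. \tag{6.4}
$$

Therefore $\Psi(r,w)\le\Psi^*+\frac12|\mathcal F(z)|^2$, where $\Psi^*$ is the constrained minimum of $\Psi$. Taking $z=z^*$ and $(r',w')=0$ in (6.4), and using $\pi^*=\Phi w(z^*)$, we get $\frac12|z^*|^2\le-\Psi^*$. The assumption on $z$ now yields $\Psi(r,w)\le\frac34\Psi^*\le\frac12\Psi^*$. □

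## 7 Algorithms

The constant $\beta$ carries all the dependence on the materials and the supports. We need a coarse solver whose cost depends only on $\log\beta$ and which visits a piece only logarithmically often on average. We use the following result.

**Theorem 7.1** (Vaidya [31]; see also [2]) *Let $0<\delta<\Theta$. There is a deterministic procedure that generates points of $\mathbb R^d$ and receives, after each point, a closed half-space whose boundary passes through it. After $O(d\log(2d\Theta/\delta))$ points and $O(d^4\log(2d\Theta/\delta))$ operations, the intersection of the half-spaces with $\{|\zeta|\le\Theta\}$ contains no ball of radius $\delta$.*

**Lemma 7.2** *Let $\mathcal F(z)=z+\sum_P\iota_P\mathcal F_P(z_P)$, with $n$ monotone maps $\mathcal F_P$ of $O(1)$ variables and a common Lipschitz constant $\beta\ge1$. Let $z^*$ be its zero. A point with $|\mathcal F(z)|\le\frac12|z^*|$ can be found with $O(n\log(2n\beta))$ evaluations of individual maps $\mathcal F_P$ and $O(n^4\log^2(2n\beta))$ other operations.*

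*Proof:* Evaluate $\mathcal F(0)$, and stop if it vanishes. Otherwise, subtracting the values $\mathcal F_P(0)$ and rescaling, we may assume

$$
\mathcal F(z)=z+\sum_P\iota_P\mathcal F_P(z_P)-b,\qquad\mathcal F_P(0)=0,\qquad|b|=1 .
$$

Then $(1+n\beta)^{-1}\le|z^*|\le1$.

We use $O(n)$ variables $\zeta=(y_P,\sigma_P)_P$, where $y_P$ has the size of $z_P$ and $\sigma_P\in\mathbb R$. Put

$$
z=z(\zeta):=b-\sum_P\iota_Py_P,\qquad
\chi(\zeta):=\sum_P(\sigma_P-z_P^\top y_P)=\sum_P\sigma_P+|z|^2-b^\top z .
$$

The function $\chi$ is convex. An evaluation of $\mathcal F_P$ at a point $x$ defines an affine function, called a *cut*,

$$
c(\zeta):=\sigma_P-x^\top y_P-(z_P-x)^\top\mathcal F_P(x).
$$

Let $\zeta^*$ be given by $y_P^*=\mathcal F_P(z_P^*)$ and $\sigma_P^*=(z_P^*)^\top y_P^*$. Then $z(\zeta^*)=z^*$ and $\chi(\zeta^*)=0$. By monotonicity, every cut satisfies

$$
c(\zeta^*)=(z_P^*-x)^\top\big(\mathcal F_P(z_P^*)-\mathcal F_P(x)\big)\ge0 .
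$$

Set

$$
\Theta:=3\beta\sqrt n,\qquad\Lambda:=28\beta^2n^{3/2},\qquad\eta:=\frac1{56\,n(1+n\beta)^4},\qquad\delta:=\frac\eta\Lambda .
$$

We have $|\zeta^*|\le\beta\sqrt{2n}\le\Theta-1$. On the ball $|\zeta|\le2\Theta$ we have $|z|\le7\beta n$. On this ball, $\chi$ and all cuts with $|x|\le7\beta n$ are $\Lambda$-Lipschitz.

*First run.* Apply Theorem 7.1 with the radii $2\Theta$ and $\delta$. If a generated point has $|\zeta|>2\Theta$ or $\chi(\zeta)>0$, return the half-space given by the gradient of the violated constraint. Otherwise some $P$ satisfies $\sigma_P\le z_P^\top y_P$. Evaluate this one map at $x=z_P$ and store the cut $c$. Since $c(\zeta)\le0$, the half-space $\{c\ge c(\zeta)\}$ contains $\{c\ge0\}$, and we return it. At the end, the set

$$
\mathcal S:=\{\zeta:\ |\zeta|\le2\Theta,\ \chi(\zeta)\le0,\ c(\zeta)\ge0\text{ for all stored cuts}\}
$$

lies in all returned half-spaces. It therefore contains no ball of radius $\delta$.

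*Second run.* Consider the relaxed constraints $|\zeta|\le\Theta$, $\chi(\zeta)\le\eta$, and $c(\zeta)\ge-\eta$ for all stored cuts. They hold on the ball of radius $\delta$ about $\zeta^*$. Apply Theorem 7.1 again, each time returning the half-space given by a violated constraint. The procedure must generate a point $\hat\zeta$ that satisfies all of them. This run needs no evaluations of the $\mathcal F_P$, and checking the constraints costs $O(n^2\log(2n\beta))$ operations per point.

We claim that $\hat z:=z(\hat\zeta)$ satisfies $|\hat z-z^*|^2<14n\eta$. Suppose not. Let $\zeta'$ be the midpoint of $\hat\zeta$ and $\zeta^*$ with every $\sigma_P$ increased by $2\eta$. Then $c(\zeta')\ge\eta$ for all stored cuts, and

$$
\chi(\zeta')\le\tfrac12\eta-\tfrac14|\hat z-z^*|^2+2n\eta\le-\eta .
$$

Also $|\zeta'|+\delta\le2\Theta$. So $\mathcal S$ contains the ball of radius $\delta$ about $\zeta'$, a contradiction. Consequently,

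$$
|\mathcal F(\hat z)|\le(1+n\beta)\sqrt{14n\eta}=\frac1{2(1+n\beta)}\le\tfrac12|z^*| .\qquad\square
$$

Steps for one form give steps for an equivalent form by the usual estimate for gradient projection.

**Lemma 7.3** *Let $\Psi$ be a convex quadratic function with Hessian form $\alpha$, and let it attain its minimum $\Psi^*$ on a closed convex set $\mathcal D$. Let $\alpha'$ be positive definite, $\Gamma\ge1$, and $\alpha\le c\alpha'\le\Gamma\alpha$ on $\mathcal D-\mathcal D$ for some $c>0$. If $x\in\mathcal D$ and $w$ is an $\alpha'$-step for $(\nabla\Psi(x)/c,\ \mathcal D-x)$, then*

$$
\Psi(x+w)-\Psi^*\le\Big(1-\frac1{2\Gamma}\Big)\big(\Psi(x)-\Psi^*\big).
$$

*Proof:* Let $x^*$ be a minimizer and $g=\nabla\Psi(x)$. The vector $w'=(x^*-x)/\Gamma$ belongs to $\mathcal D-x$ and satisfies $g^\top w'+\frac c2\alpha'(w')\le(\Psi^*-\Psi(x))/\Gamma$. Hence

$$
\Psi(x+w)-\Psi(x)\le g^\top w+\tfrac c2\alpha'(w)\le\frac{\Psi^*-\Psi(x)}{2\Gamma}.\qquad\square
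$$

By Theorem 5.3, there are constants $c_1,c_2,c_3$ depending only on $\varrho$ such that

$$
a\le c_1(a_1+a_0)\lesssim a,\qquad a_1\le c_2\ell^2a_2\le c_3\ell^2a_1. \tag{7.1}
$$

The following algorithm is applied to a function $\mathcal J$, which is either $J$ or $J_\tau(u):=J(u)+\frac\tau2|\Pi v|^2$.

**Algorithm 7.4. Gradient projection with a nonlinear coarse grid.**

*Step 0: {Initialization.}* Choose $\tau\in(0,\mu_{\min}]$. Set $u^0:=0$ and $k:=0$.

*Step 1: {Multiplication by $\mathsf S$.}* Set $g:=\nabla\mathcal J(u^k)/c_1$. Let $v^k$ be the trace of $u^k$ on the block boundaries.

*Step 2: {Inner iteration on the block boundaries.}* Set $w:=0$ and repeat $\lceil2c_3\ell^2\rceil$ times: using Lemmas 6.1, 6.2, and 7.2, compute an $a_2$-step $w'$ for

$$
\Big(\frac{E^\top g+\frac12\nabla a_1(w)}{c_2\ell^2},\ \ \mathcal K_\partial-v^k-w\Big),
$$

and set $w:=w+w'$.

*Step 3: {Update.}* Set $u^{k+1}:=u^k+Ew-YY^\top g$, increase $k$ by one, and go to Step 1.

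## 8 Optimality

We first show that coercive problems need no regularization of $J$.

**Lemma 8.1** *If the problem is coercive and $\tau=\mu_{\min}/M^4$, then $a(u)\simeq u^\top\mathsf Su$ on the linear span of $\mathcal K$.*

*Proof:* Put $r_b:=R\Pi v_b$ and $\eta_b:=\|v_b-r_b\|_{L^2(\partial\Omega^b)}$. By (5.5), $\mu_{\min}\sum_b\eta_b^2\lesssim u^\top\mathsf Su$.

On a completely glued face $F$ we have $\|r_b-r_{b'}\|_{L^2(F)}\le\eta_b+\eta_{b'}$. On a completely fixed face, $\|r_b\|_{L^2(F)}\le\eta_b$. A rigid body motion $r$ is bounded by $CM\|r\|_{L^2(F)}$ within distance $M$ of $F$. Summing along a chain of distinct blocks from $\Omega^b$ to a fixed face gives

$$
|\Pi v_b|=\|r_b\|_{L^2(\partial\Omega^b)}\lesssim M\sum_{b'}\eta_{b'} .
$$

Hence $|\Pi v|^2\lesssim M^4\sum_b\eta_b^2$, which proves the claim. □

In particular, a coercive problem has a unique solution. We can now prove the main result.

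**Theorem 8.2** *Let the assumptions of Sections 2 and 3 hold, let $0<\varepsilon<1$, and consider one of the following cases.*

(i) *The problem is coercive and $u$ is the solution of (3.2). Put $\kappa:=M^4$ and $\mathcal J:=J$.*

(ii) *Problem (3.2) has a solution $u$, and a number $\kappa_0\ge1$ is given such that*

$$
\mu_{\min}\sum_b\|u_b\|^2_{L^2(\partial\Omega^b)}\le\kappa_0|J(u)| .
$$

*Put $\kappa:=\kappa_0/\varepsilon$ and $\mathcal J:=J_\tau$.*

*Then Algorithm 7.4 with $\tau:=\mu_{\min}/\kappa$ generates iterates $u^k\in\mathcal K$ that satisfy*

$$
\tfrac12(u^k-u)^\top\mathsf S(u^k-u)\le J(u^k)-J(u)\le\varepsilon\big(J(0)-J(u)\big)\qquad\text{for }k\ge C\log\frac2\varepsilon, \tag{8.1}
$$

*where $C$ depends only on the shape parameter $\varrho$. Each iteration needs one multiplication by $\mathsf S$. The number of its other operations is bounded by (1.1), with $L$ given by (1.2) and a constant depending only on $\varrho$.*

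*Proof:* Apply Lemma 7.3 with $\Gamma=c_3\ell^2$ to the function $w\mapsto g^\top Ew+\frac12a_1(w)$ on $\mathcal K_\partial-v^k$. Step 2 reduces its error by a factor at most $e^{-1}$, so it produces an $a_1$-step for $(E^\top g,\mathcal K_\partial-v^k)$. The vector $-YY^\top g$ minimizes $g^\top u_0+\frac12a_0(u_0)$ over $X_0$. Hence $u^{k+1}-u^k$ is an $(a_1+a_0)$-step for $(g,\mathcal K-u^k)$. In particular, $u^{k+1}\in\mathcal K$.

The Hessian form of $\mathcal J$ is $a$ in case (ii). In case (i), it is at most $a$ and, by Lemma 8.1, equivalent to $a$ on $\mathcal K-\mathcal K$. By (7.1) and Lemma 7.3, there is $\theta=\theta(\varrho)<1$ such that

$$
\mathcal J(u^k)-\min_{\mathcal K}\mathcal J\le\theta^k\Big(\mathcal J(0)-\min_{\mathcal K}\mathcal J\Big).
$$

This gives the second inequality of (8.1) in case (i).

In case (ii), we have $J(u)\le J(0)=0$, and the choice of $\tau$ gives $J_\tau(u)\le(1-\frac\varepsilon2)J(u)$. As soon as $\theta^k\le\varepsilon/2$,

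$$
J(u^k)\le J_\tau(u^k)\le(1-\tfrac\varepsilon2)\min_{\mathcal K}J_\tau\le(1-\tfrac\varepsilon2)^2J(u)\le(1-\varepsilon)J(u).
$$

In both cases, the first inequality of (8.1) follows from $\nabla J(u)^\top(u^k-u)\ge0$.

It remains to count the operations. The maps $E,E^\top,Y,Y^\top$ are applied once per iteration. By Section 5, they account for the first two terms of (1.1). A gradient of $a_1$ costs $O(Mh^{-2})$ operations. By Lemma 6.2, we can apply Lemma 7.2 with $n=O(M)$ and $\log(2n\beta)\lesssim L$. One $a_2$-step thus needs $O(ML)$ local solutions, each costing $O(h^{-2}\ell)$, and $O(M^4L^2)$ further operations. Step 2 makes $O(\ell^2)$ such steps, which gives the last two terms of (1.1). □

A number $\kappa_0$ as in (ii) exists whenever (3.2) has a solution with $J(u)<0$. If $J(u)=0$, the zero vector is already a solution. Overestimating $\kappa_0$ affects only $L$.

**Corollary 8.3** *Consider the model problem of [4], a clamped cube above a rigid plane, with cubic subdomains of edge $H$, uniform meshes of size $h$, and $H/h\in\{2,3,\dots\}$. Then (8.1) holds with an absolute constant $C$, for all such $H,h$ and all $\nu\in[0,1/2)$. If $H/h$ is bounded and $\nu$ is fixed, the total number of operations is at most $C'N\log(2/\varepsilon)$, with $C'$ depending only on that bound and on $\nu$.*

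*Proof:* Scale the cube to unit diameter and halve all squares of the $h$-grid consistently with the boundary meshes. Joining the centre of each small cube to the triangles on its faces gives the volume mesh of Section 3, with an absolute $\varrho$. Theorem 8.2(i) applies with $M=1$.

If $H/h$ is bounded and $\nu$ is fixed, then $N$ is of order $h^{-3}$ and $L$ is of order $\log(2\ell)$. Both (1.1) and the cost of a multiplication by $\mathsf S$ are then at most a constant times $N$. □

## 9 Comments and Conclusions

For the model problem of [4], the bound on the number of multiplications now holds without restrictions on $H/h$ or on the distance of $\nu$ from $1/2$. It is logarithmic in the precision and concerns the energy error of a feasible displacement. The same bound holds for assemblies of blocks with arbitrary jumps of the materials and, given a bound on a solution, with floating parts. The matrix $\mathsf S$ has the same dense diagonal blocks in size as the generalized inverse used in [4], so the counted multiplications are of comparable cost.

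The results concern frictionless contact, matching quasi-uniform meshes, and exact arithmetic. The term $M^4$ depends on the number of homogeneous blocks and not on the number of subdomains, but it dominates the bound when many blocks carry coarse meshes. The coarse solver visits the pieces one at a time, and we claim nothing about its parallel efficiency. The algorithm has not been tested numerically.
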